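# Lower Mean Delay at Equal Power for Every Poisson Load: The Timer-and-Counter Policy of Energy Efficient Ethernet Is Inadmissible for $N\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $\tau\&N$ policy of Energy Efficient Ethernet (EEE) wakes a link when the first queued frame has waited for time $\tau$ or when $N$ frames are queued. We ask whether one other policy, which does not know the load, can do better at all loads. We assume Poisson arrivals, a finite timer longer than the Sleep transition, and policies that see only the arrival times of the current vacation. The answer is yes exactly when $N\ge3$. We give an explicit deterministic policy with the same power efficiency at every load, a strictly smaller mean delay, and a stochastically smaller queue. It may hold a frame for up to $2\tau$ before the Wakeup, and some excess over $\tau$ is unavoidable. Every improvement must also use the silent interval before the first arrival, although that interval is independent of all later traffic. For finite $N$ and a Wakeup longer than the Sleep, as in 10GBase-T, the new policy cannot itself be improved over all positive arrival rates. Finally, among all policies that ignore the silent interval, we determine exactly which ones can be improved.

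**Index Terms**—Ethernet, EEE protocol, M/G/1 queue with vacation, frame coalescing, admissibility.

## I. Introduction

An EEE interface saves energy by entering a low power idle mode when its buffer empties. Entering this mode takes a Sleep of length $T_s$, and leaving it takes a Wakeup of length $T_w$. Both transitions draw full power. In 10GBase-T, $T_s=2.88\,\mu s$ and $T_w=4.48\,\mu s$, so it pays to collect several frames before each Wakeup.

The usual mechanism is the $\tau\&N$ policy, which starts a timer and a counter at the first arrival. Pan, Ye, Lee and Hu [1] derived its power efficiency and mean delay. They argued that the two thresholds let one fixed setting cope with different loads: the timer acts in light traffic and the counter in heavy traffic.

This argument suggests judging a policy by its entire pair of curves, power against load and delay against load. Changing $\tau$ or $N$ improves one curve at the expense of the other. The purpose of this paper is to decide whether a policy of a different form can keep the power curve and lower the whole delay curve.

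### A. Previous work

Formulas for fixed timers and counters are given in [1], [2]. Ref. [1] also expresses the mean delay through the number of arrivals in a vacation. That formula is our starting point.

At a given arrival rate, the advantage of counters is well understood and goes back to Heyman [3]. Wei, Çetinkaya and Cline [4] compare time-based, quantity-based and hybrid clearing policies with equal mean cycle length. Recent work proves the optimality of count thresholds in other Poisson batching models [5], [6]. In these comparisons the better policy may be tuned to the rate.

Herrería-Alonso et al. [7] bound the energy needed for a target mean delay, and retune the timer or counter using traffic estimates from the previous cycle. They do not prove that the resulting policy is at least as good as a fixed one at every load. To our knowledge, it has not been asked whether the $\tau\&N$ policy admits such a uniform improvement.

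Our viewpoint comes from statistical decision theory. The weights $S_k$ below are continuous-time analogues of the path counts of Girshick, Mosteller and Savage [8], and rest on sufficiency as in Bahadur [9]. Our upper bound on the gain is an application of Wolfowitz's sequential information inequality [10], which DeGroot [11] used to compare sampling plans. The role of the silent interval resembles that of the sample mean in Stein's improved variance estimator [12].

### B. Our Approach and Contributions

Power depends on the mean number of frames present when the Wakeup starts, while delay also depends on its variance. We write the distribution of this number as Laplace transforms of functions that do not involve the arrival rate. Equality of power at all rates then becomes a differential identity, which we solve explicitly.

In the model of Section II, with $T_s<\tau<\infty$, our contributions are as follows.

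1. For $3\le N\le\infty$, a *tapered policy* has the same power efficiency as the $\tau\&N$ policy and a smaller mean delay at every load (Theorem 1). It relaxes the deadline from $\tau$ to $2\tau$. For finite $N\ge3$, any positive relaxation permits an improvement, and zero relaxation permits none (Theorem 2).
2. No policy that ignores the interval before the first arrival improves on the $\tau\&N$ policy (Theorem 3). A policy of that kind is unimprovable if and only if its trigger count is confined to two consecutive integers (Theorem 4).
3. For finite $N\ge3$ and $T_w>T_s$, the tapered policy is unimprovable over the range of all positive rates (Theorem 5).
4. As $\lambda\tau\to\infty$ with $N\ge(1+\gamma)\lambda\tau$ for a fixed $\gamma>0$, its gain is asymptotically the largest among policies with the same power curve whose second moment is continuous in the rate $\lambda$ (Theorem 6).

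Section II sets up the model. Section III constructs the improved policies, and Section IV determines the limits of improvement. Section V concludes.

We use the following notation.

- Protocol parameters
  - $T_s,T_w$: lengths of the Sleep and the Wakeup
  - $\tau,N$: timer and counter thresholds
  - $\varphi_h>\varphi_l$: full power and idle power
- System parameters
  - $\lambda$: arrival rate
  - $\overline X,\overline{X^2}$: moments of the transmission time, with $\rho=\lambda\overline X$
  - $\eta,D$: power efficiency and mean delay
- Variables in a vacation that begins at time $0$
  - $A(t)$: number of arrivals by time $t$
  - $I_0$: time of the first arrival
  - $\Theta$: time at which the Wakeup starts
  - $K=A(\Theta)$: number of frames present at that time

We write $\hat g(\lambda)=\int_0^\infty e^{-\lambda t}g(t)\,dt$, $y^+=\max\{y,0\}$ and $u\vee v=\max\{u,v\}$.

## II. Vacation Model of Wakeup Policies

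A cycle consists of a vacation of length $V=\Theta+T_w$ and a busy period that empties the buffer. We make the following assumptions.

- Frames arrive as a Poisson process and are sent in FIFO order.
- Transmission times are i.i.d., independent of the arrivals, and have a finite second moment.
- A *policy* is a stopping time $\Theta\ge T_s\vee I_0$ for the arrivals of the current vacation, possibly with independent randomization. The same prescription is used in every cycle and for every $\lambda$.
- $E[K^2]<\infty$ for every $\lambda>0$.

Under the $\tau\&N$ policy, $\Theta$ is the earlier of $I_0+\tau$ and the $N$th arrival time, postponed to $T_s$ if necessary. Throughout, $T_s<\tau<\infty$. The case $N=\infty$ is the pure timer.

### A. Vacation Model

For any policy, define the *weights*

$$S_k(t)=\frac{t^k}{k!}\Pr\{\Theta>t\mid A(t)=k\}.$$

Given $A(t)=k$, the arrival times are uniform order statistics. Hence $S_k$ does not depend on $\lambda$. We have $S_0=1$ and $0\le S_k(t)\le t^k/k!$, and the upper bound is attained for $t<T_s$.

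**Lemma 1.** *Let $p_k=\Pr\{K>k\}$. Then*

$$p_k=\lambda^{k+1}\hat S_k(\lambda),\tag{1}$$

*and*

$$f:=E[K]=\sum_{k\ge0}p_k=\lambda E[\Theta],\qquad q:=\tfrac12E[K(K-1)]=\sum_{k\ge0}kp_k.\tag{2}$$

*Proof:* The event $K>k$ occurs when an arrival finds $k$ frames and the Wakeup has not yet started. There is at most one such arrival. The Poisson compensation formula gives

$$p_k=\lambda\int_0^\infty\Pr\{\Theta>t,\ A(t)=k\}\,dt,$$

which is (1). Summation over $k$ gives (2). ∎

In particular, each $p_k$ is analytic in $\lambda>0$.

### B. Power Efficiency and Mean Delay

The mean vacation is $\overline V=f/\lambda+T_w$. For $\rho<1$, the mean cycle is $\overline V/(1-\rho)$, and as in [1],

$$\eta=\Big(1-\frac{T_s+T_w}{\overline V}\Big)\frac{(1-\rho)(\varphi_h-\varphi_l)}{\varphi_h}.\tag{3}$$

Thus $\eta$ is strictly increasing in $f$.

Let $M=A(V)$, which is $K$ plus an independent Poisson variable of mean $\lambda T_w$. Since the vacations do not anticipate future arrivals, the Fuhrmann–Cooper decomposition [13] applies. It states that the stationary number of frames is distributed as the sum of two independent variables. One is the number in the ordinary M/G/1 queue, and the other is the number $Q$ present at a random vacation instant.

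By the argument of Lemma 1, a vacation spends mean time $\Pr\{M>j\}/\lambda$ with $j$ frames. Therefore

$$\Pr\{Q\ge k\}=E[(M-k)^+]/E[M].\tag{4}$$

Little's law now gives the generalized P-K formula of [1] in the form

$$D=\frac{\lambda\overline{X^2}}{2(1-\rho)}+\overline X+d,\qquad d=\frac{q+\lambda T_wf+\lambda^2T_w^2/2}{\lambda^2\overline V}.\tag{5}$$

Neither $f$ nor the vacation delay $d$ involves the transmission times, so both are defined for all $\lambda>0$.

**Definition.** A policy $\tilde\Theta$ is *at least as good as* $\Theta$ at rate $\lambda$ if $\tilde f\ge f$ and $\tilde d\le d$. It *dominates* $\Theta$ if this holds for all $\lambda>0$, with a strict inequality for some $\lambda$. A policy is *admissible* if no policy dominates it.

Write $\delta$ for a quantity under $\tilde\Theta$ minus the same quantity under $\Theta$. From (5),

$$\delta d=\frac{\delta q-\kappa\,\delta f}{\lambda(\tilde f+\lambda T_w)},\qquad \kappa=\lambda(d-T_w)=\frac{q-\lambda^2T_w^2/2}{f+\lambda T_w}.\tag{6}$$

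Hence $\tilde\Theta$ is at least as good as $\Theta$ exactly when

$$\delta f=\sum_k\delta p_k\ge0\qquad\text{and}\qquad\sum_k(k-\kappa)\,\delta p_k\le0.\tag{7}$$

When $\Theta$ is the $\tau\&N$ policy, $\kappa\to0$ as $\lambda\to0$.

**Lemma 2.** *Let $c$ be a positive integer. Suppose that, for all small $\lambda$, (7) holds, $\kappa<c$, $\delta p_k\le0$ for $k<c$, and $\delta p_k\ge0$ for $k>c$. Then $\delta p_k=0$ for all $k$ and all $\lambda>0$.*

*Proof:* The second inequality in (7) can be written as

$$\sum_k(k-c)\,\delta p_k+(c-\kappa)\,\delta f\le0.\tag{8}$$

For small $\lambda$, every term is nonnegative and hence zero. This gives $\delta p_k=0$ for $k\ne c$ and $\delta f=0$, so also $\delta p_c=0$. Analyticity extends these equalities to all $\lambda$. ∎

## III. Lower Mean Delay at Equal Power

### A. The Tapered Policy

Let $3\le N\le\infty$. Define

$$b_0=\infty,\qquad b_k=\tau\Big(1+\frac1k\Big)\quad(1\le k\le N-2),\qquad b_{N-1}=\tau,$$

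where the last definition is omitted if $N=\infty$. Put

$$r_k(t)=t^{k-1}\big(k\tau-(k-1)t\big).$$

For $1\le k<N$, define the timer length

$$\tau_k(t)=\begin{cases}\infty,&t<b_k,\\ r_k(t)^{1/k},&b_k\le t<b_{k-1},\\ 0,&t\ge b_{k-1},\end{cases}\tag{9}$$

and let $\tau_k\equiv0$ for $k\ge N$.

The **tapered policy** starts the Wakeup at the first time $t\ge T_s\vee I_0$ at which

$$t-I_0\ge\tau_{A(t)}(t).$$

It keeps the counter $N$, and its timer depends on the count and on the time since the buffer emptied. We mark its quantities with a star. It satisfies $\Theta^*\le\max\{2\tau,I_0+\tau\}$.

For example, let $N=3$. A lone frame is held until time $\max\{2\tau,I_0+\tau\}$. A pair is held at least until time $\tau$, after which its timer shrinks as $\sqrt{t(2\tau-t)}$ and reaches zero at time $2\tau$.

**Theorem 1.** *Let $3\le N\le\infty$, and let $f,d,\overline V$ refer to the $\tau\&N$ policy. For every $\lambda>0$,*

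$$f^*=f,\qquad d^*=d-\frac{G_N(\lambda\tau)}{\lambda^2\overline V},\tag{10}$$

*where*

$$G_N(x)=\sum_{j=1}^{N-2}\int_x^{x(1+1/j)}(y-x)\,\frac{y^{j-1}e^{-y}}{(j-1)!}\,dy>0.\tag{11}$$

*Whenever $\rho<1$, the tapered policy thus has the same power efficiency and a strictly smaller mean delay. Its stationary number of frames is also stochastically smaller.*

*Proof:* We first find the weights. We have $r_1\equiv\tau$, $r_k(\tau)=\tau^k$, and

$$r_{k+1}'(t)=-k(k+1)\,t^{k-1}(t-\tau).\tag{12}$$

Thus $r_{k+1}$ decreases on $[\tau,\infty)$, and it vanishes at $\tau(1+1/k)$. It follows that $\tau_k(t)$ is nonincreasing in $t$. It is also nonincreasing in $k$, because the intervals $[b_k,b_{k-1})$ are disjoint and move left as $k$ grows.

Once the Wakeup condition holds, it therefore continues to hold. So for $t\ge T_s$ and $A(t)=k\ge1$, we have $\Theta^*>t$ exactly when all $k$ arrivals lie in $(t-\tau_k(t),t]$. This gives $S_k^*(t)=\min\{t,\tau_k(t)\}^k/k!$.

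The two policies agree before time $\tau$, and their weights agree for $k=0$ and for $k\ge N$. For $1\le k<N$ and $t>\tau$,

$$S_k(t)=\frac{\tau^k}{k!},\qquad S_k^*(t)=\begin{cases}t^k/k!,&t<b_k,\\ r_k(t)^+/k!,&t\ge b_k.\end{cases}$$

Next we show that the differences telescope. For $1\le k<N$ and $t\ge\tau$, set

$$g_k(t)=\frac{\tau^k-r_k(t)^+}{k!},$$

and set $g_k(t)=0$ in all other cases. Each $g_k$ is Lipschitz and takes values in $[0,\tau^k/k!]$. Also $g_0=g_1=0$. We claim that

$$S_k^*-S_k=g_{k+1}'-g_k\quad\text{a.e., for all }k\ge0.\tag{13}$$

Both sides vanish unless $1\le k<N$ and $t\ge\tau$. For $\tau<t<b_k$, equation (12) gives

$$g_{k+1}'-g_k=\frac{kt^{k-1}(t-\tau)+r_k(t)-\tau^k}{k!}=\frac{t^k-\tau^k}{k!}.$$

For $t>b_k$, the function $g_{k+1}$ is constant, and the right side of (13) is $(r_k^+-\tau^k)/k!$. This proves the claim.

Put $w_k=\lambda^{k+1}\hat g_k(\lambda)$, so that $0\le w_k\le(\lambda\tau)^k/k!$ and $w_0=w_1=0$. Equations (1) and (13), with integration by parts, give $p_k^*-p_k=w_{k+1}-w_k$. Summing from $k$ onward,

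$$E[(K^*-k)^+]-E[(K-k)^+]=-w_k\le0.\tag{14}$$

The case $k=0$ gives $f^*=f$. Summing (14) over $k\ge1$ gives $q^*-q=-\sum_kw_k$. For $1\le j\le N-2$,

$$w_{j+1}=\lambda^{j+1}\int_\tau^{b_j}e^{-\lambda t}\,\frac{(t-\tau)t^{j-1}}{(j-1)!}\,dt.$$

The substitution $y=\lambda t$ shows that $\sum_kw_k=G_N(\lambda\tau)$, and (5) yields (10).

Finally, (14) and $f^*=f$ say that $K^*$ is smaller than $K$ in convex order. Adding an independent Poisson variable preserves this order. By (4), $Q^*$ is stochastically smaller than $Q$, and the decomposition gives the last assertion. ∎

### B. The Deadline

The $\tau\&N$ policy starts the Wakeup within time $\tau$ of the first arrival. The next theorem shows that an improvement must relax this guarantee, and that an arbitrarily small relaxation suffices.

**Theorem 2.** *Let $3\le N<\infty$. For every $0<\varepsilon\le\tau$, there is a deterministic policy with $\tilde\Theta\le I_0+\tau+\varepsilon$ that has the same $f$ as the $\tau\&N$ policy and a strictly smaller $d$, for all $\lambda>0$. No policy with $\tilde\Theta\le I_0+\tau$ dominates the $\tau\&N$ policy.*

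*Proof:* Modify the $\tau\&N$ policy in two disjoint cases.

1. Suppose that $I_0=r<\varepsilon$ and $A(\tau)=A(\tau+r)=N-2$. Extend the expired timer by $r$, and wake at once if another frame arrives during the extension.
2. Suppose that frame $N-1$ arrives with time $r>0$ left on the timer, where $r<\varepsilon$ and $I_0>2r$. Wake at once.

Both changes take place after time $\tau>T_s$. The first case has density

$$\psi(r)=\lambda^{N-2}e^{-\lambda(\tau+r)}\frac{(\tau-r)^{N-3}}{(N-3)!}$$

in $r$. Integrating over $I_0=u$, the second case has density

$$\int_{2r}^\infty\lambda^{N-1}e^{-\lambda(u+\tau-r)}\frac{(\tau-r)^{N-3}}{(N-3)!}\,du=\psi(r).$$

In each case, $K$ changes exactly when a frame arrives in the next $r$ time units. The first case then changes $K$ from $N-2$ to $N-1$, and the second changes it from $N$ to $N-1$. Each change has probability

$$w=\int_0^\varepsilon\psi(r)(1-e^{-\lambda r})\,dr>0.$$

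Thus $\delta f=0$ and $\delta q=-w$, which proves the first assertion.

Now let $\tilde\Theta\le I_0+\tau$, so that $A(T_s)\le\tilde K\le A(I_0+\tau)$. Under the $\tau\&N$ policy, the event $K>k$ is $\{A(I_0+\tau)>k\}$ for $k<N$, and it is $\{A(T_s)>k\}$ for $k\ge N$. Hence $\delta p_k\le0$ for $k<N$ and $\delta p_k\ge0$ for $k\ge N$. Lemma 2 with $c=N$ rules out domination. ∎

## IV. Limits of the Power Efficiency and Delay Tradeoff

We now determine what information an improvement needs, which policies admit one, and how large it can be.

### A. First-Arrival Timer versus Vacation Clock

Call $\Theta$ a *first-arrival policy* if

$$\Theta=T_s\vee(I_0+\sigma),$$

where $\sigma\ge0$ is a possibly randomized stopping time for the process $u\mapsto A(I_0+u)$. Such a policy ignores $I_0$, except that it lets the Sleep finish. This class contains the $\tau\&N$ policy, count-dependent timers, timers restarted by each arrival, and thresholds on accumulated waiting time.

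For $k\ge1$, define

$$s_k(u)=\frac{u^{k-1}}{(k-1)!}\Pr\{\sigma>u\mid A(I_0+u)=k\},$$

which does not depend on $\lambda$. Conditioning on $I_0$ gives

$$S_k(t)=\int_0^ts_k(u)\,du\qquad(t\ge T_s).\tag{15}$$

Substitution in (1) yields

$$p_k=\Pr\{A(T_s)>k\}+\lambda^k\int_0^\infty e^{-\lambda(u\vee T_s)}s_k(u)\,du.\tag{16}$$

At each fixed rate, $I_0$ is independent of all later interarrival times, and no frame waits during it. Nevertheless, an improvement cannot do without it.

**Theorem 3.** *Let $1\le N\le\infty$. If a first-arrival policy is at least as good as the $\tau\&N$ policy for all sufficiently small $\lambda$, then the two policies have the same distribution of $K$ at every rate.*

*Proof:* For the $\tau\&N$ policy, $s_k(u)=u^{k-1}/(k-1)!$ if $k<N$ and $u<\tau$, and $s_k(u)=0$ otherwise. Therefore (16) gives

$$\delta p_k\ge-(\lambda\tau)^k/k!.\tag{17}$$

Suppose that some $\delta s_k$ is not zero a.e., and let $i$ be the least such index. If $i\ge N$, then all $\delta p_k\ge0$ and $\delta p_i>0$. This contradicts (7) when $\kappa<1$. Hence $i<N$.

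Let $\lambda\to0$. From (7) and (17),

$$(i-\kappa)\,\delta p_i\le-\sum_{k>i}(k-\kappa)\,\delta p_k\le O(\lambda^{i+1}).$$

From (8) with $c=i+1$, together with $\delta f\ge0$ and (17),

$$\delta p_i\ge\sum_{k\ge i+2}(k-i-1)\,\delta p_k\ge-O(\lambda^{i+2}).$$

Thus the function

$$\phi(\lambda)=\lambda^{-i}\delta p_i=\int_0^\infty e^{-\lambda(u\vee T_s)}\,\delta s_i(u)\,du$$

satisfies $-C\lambda^2\le\phi(\lambda)\le C\lambda$ for some constant $C$.

On $(0,\tau)$, the function $\delta s_i$ is bounded and nonpositive. On $(\tau,\infty)$, it is nonnegative. Monotone convergence shows that it is integrable and that $\int\delta s_i=\phi(0+)=0$. In particular, it is not zero a.e. on $(0,\tau)$.

Subtracting $e^{-\lambda\tau}\int\delta s_i=0$, we obtain

$$\phi(\lambda)=\int_0^\infty\big(e^{-\lambda(u\vee T_s)}-e^{-\lambda\tau}\big)\delta s_i(u)\,du\le-\lambda e^{-\lambda\tau}\int_0^\tau\big(\tau-(u\vee T_s)\big)\,|\delta s_i(u)|\,du.$$

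The last integral is positive because $\tau>T_s$. This contradicts $\phi(\lambda)\ge-C\lambda^2$. So all $\delta s_k$ vanish a.e., and (16) completes the proof. ∎

The failure of admissibility extends to most first-arrival policies. Define the *trigger count* $K_0=A(I_0+\sigma)$. The set of values that it takes with positive probability does not depend on $\lambda$; see (20) below.

**Theorem 4.** *A first-arrival policy is admissible if and only if there is an integer $n\ge1$ with $K_0\in\{n,n+1\}$ almost surely. Otherwise, some possibly randomized policy has the same $f$ and a strictly smaller $d$ at every rate.*

The proof is in the Appendix. In particular, the pure counter is admissible, and the $\tau\&N$ policy is admissible exactly for $N\le2$.

### B. Achieved Gain versus Possible Gain

We first show that the improvement of Theorem 1 cannot be repeated.

**Theorem 5.** *If $3\le N<\infty$ and $T_w>T_s$, then the tapered policy is admissible.*

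*Proof:* Let $\tilde\Theta$ be at least as good as $\Theta^*$ for all $\lambda>0$. In this proof, $\delta$ and $\kappa$ are taken relative to $\Theta^*$. Since $K^*\le N+A(T_s)$, we have $q^*\le\lambda^2T_s^2/2+O(\lambda)$ as $\lambda\to\infty$. By (6), $\kappa\le0$ for large $\lambda$.

Let $t_0$ be the supremum of the times $t$ such that every $\delta S_k$ vanishes a.e. on $(0,t)$. Then $t_0\ge T_s$. By Lemma 1, it suffices to prove that $t_0=\infty$.

Suppose that $t_0<\infty$. Let $c$ be the largest index in $\{1,\dots,N-1\}$ with $b_{c-1}>t_0$, and choose a finite $b\in(t_0,b_{c-1}]$.

For $k>c$, the weight $S_k^*$ vanishes after $t_0$. Hence $\delta S_k\ge0$ a.e., and $\delta p_k\ge0$.

For $k<c$, the weight $S_k^*$ has its largest possible value $t^k/k!$ on $[0,b)$. Hence

$$\delta p_k\le\lambda^{k+1}\int_b^\infty e^{-\lambda t}\frac{t^k}{k!}\,dt\le\epsilon(\lambda),$$

where $\epsilon(\lambda)=\Pr\{A(b)\le N\}=O(\lambda^Ne^{-\lambda b})$.

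For large $\lambda$, we have $c-\kappa\ge1$, so (8) gives

$$\sum_{k<c}(c-k)(-\delta p_k)+\sum_{k>c}(k-c)\,\delta p_k+\delta f\le0.$$

The first sum has at most $N$ terms, each at least $-N\epsilon$. The second sum and $\delta f$ are nonnegative. Therefore each term of the first sum, the whole second sum, and $\delta f$ are $O(\epsilon)$ in absolute value. The same then holds for $\delta p_c=\delta f-\sum_{k\ne c}\delta p_k$.

Fix $k$, write $h=\delta S_k$, and take $s<b'<b$. We have shown that $|\hat h(\lambda)|\le Ce^{-\lambda b'}$ for large $\lambda$. We use Phragmén's classical inversion device:

$$\int_0^\infty h(t)\big(1-\exp(-e^{\lambda(s-t)})\big)\,dt=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{j\lambda s}\,\hat h(j\lambda).$$

The bound $|h(t)|\le t^k/k!$ justifies termwise integration. By dominated convergence, the left side tends to $\int_0^sh$ as $\lambda\to\infty$. The right side is bounded in absolute value by $C(\exp(e^{-\lambda(b'-s)})-1)$, which tends to zero.

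Thus $h=0$ a.e. on $(0,b)$. This holds for every $k$, contradicting $b>t_0$. ∎

This proof uses arbitrarily large $\lambda$, which corresponds to arbitrarily short frames. We do not claim admissibility over a bounded range of rates. The next theorem bounds the gain at each individual rate.

**Theorem 6.** *Let $3\le N\le\infty$ and $x=\lambda\tau$, and let $K,f,d,\overline V$ refer to the $\tau\&N$ policy. Suppose that a policy has $\tilde f=f$ for all $\lambda$ and that $E[\tilde K^2]$ is continuous in $\lambda$. Then*

$$d-\tilde d\le\frac{B}{\lambda^2\overline V},\qquad B=\frac12\Big(\operatorname{Var}K-\frac{(\lambda f'(\lambda))^2}{f(\lambda)}\Big).\tag{18}$$

*For $N=\infty$, $B=x/(2(1+x))$. If $x\to\infty$ and $N\ge(1+\gamma)x$ for a fixed $\gamma>0$, then $B$ and $G_N(x)$ both tend to $1/2$. In that limit the tapered policy attains the bound.*

*Proof:* Put $Z=\tilde K-\lambda\tilde\Theta$. Wald's identities give $E[Z]=0$ and $E[Z^2]=f$. The law of the stopped path at rate $\lambda$ has density

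$$\lambda^{\tilde K}e^{-(\lambda-1)\tilde\Theta}\tag{19}$$

with respect to its law at rate $1$. The logarithmic derivative of (19) is $Z/\lambda$. Moreover, $E|\tilde KZ|\le(fE[\tilde K^2])^{1/2}$ is locally bounded in $\lambda$. Fubini's theorem therefore gives

$$\lambda f'=E[\tilde KZ]=\operatorname{Cov}(\tilde K,Z)$$

for a.e. $\lambda$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\tilde K\ge(\lambda f')^2/f$, which is the inequality of [10]. Continuity extends it to every $\lambda$. Since $\tilde f=f$, we have $2\,\delta q=\operatorname{Var}\tilde K-\operatorname{Var}K$, and (18) follows from (5).

Let $Y=A(I_0+\tau)-1$, which is Poisson with mean $x$. For $N=\infty$, we have $K=1+Y$, which gives the stated value of $B$. For finite $N$,

$$K=\min\{N,1+Y\}+(A(T_s)-N)^+,$$

$$\lambda f'=x-x\Pr\{Y\ge N-1\}+\lambda T_s\Pr\{A(T_s)\ge N\}.$$

When $N\ge(1+\gamma)x$, the Poisson tails involved are exponentially small in $x$. Hence $f=1+x+o(1)$, $\lambda f'=x+o(1)$ and $\operatorname{Var}K=x+o(1)$. Thus $B\to1/2$.

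Finally, put $y=x+s$ in (11), and let $J_s-1$ be Poisson with mean $x+s$. Then

$$G_N(x)=\int_0^xs\,\Pr\{J_s\le N-2,\ J_s<x/s\}\,ds.$$

The probability tends to $1$ for $s<1$ and to $0$ for $s>1$. The range $s\ge2$ contributes at most $x^2\Pr\{Y<x/2\}$, which tends to zero. Bounded convergence on $(0,2)$ gives $G_N(x)\to\int_0^1s\,ds=1/2$. ∎

Table I evaluates (5) and (10) for the example used in [1]. The gain is about 8.6% of the vacation delay at $\lambda\tau=1$, and it is small when the batches are large.

**Table I.** Vacation delay at equal power for 10GBase-T, with $\tau=30\,\mu s$ and $N=11$.

| $\lambda$ (frames/$\mu s$) | $d$ ($\mu s$) | $d-d^*$ ($\mu s$) |
|:-:|:-:|:-:|
| 1/30 | 25.3 | 2.18 |
| 1/15 | 22.5 | 1.22 |
| 1/3 | 16.0 | 0.06 |

## V. Conclusion

Under Poisson traffic, the $\tau\&N$ policy with $T_s<\tau<\infty$ and $N\ge3$ has more mean delay than its power curve requires. The tapered policy lowers this delay at every load, without knowing the rate or remembering earlier cycles. Any such improvement must use the silent interval before the first arrival. For finite $N$, it must also sometimes exceed the deadline $\tau$.

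Our impossibility results concern policies that see only the arrival times of the current vacation. They do not cover controllers that read frame sizes or learn across cycles. We have not determined whether the tapered policy is admissible when $N=\infty$ or $T_w\le T_s$.

## Appendix: Admissibility of First-Arrival Policies

*Proof of Theorem 4:* Suppose first that $K_0\in\{n,n+1\}$. Since $K=K_0\vee A(T_s)$, we have $p_k=1$ for $k<n$ and $p_k=\Pr\{A(T_s)>k\}$ for $k>n$. Every competing policy therefore has $\delta p_k\le0$ for $k<n$ and $\delta p_k\ge0$ for $k>n$. Also $2q\le nf+E[A(T_s)^2]$, so $\kappa\le n/2+o(1)$ as $\lambda\to0$. Lemma 2 with $c=n$ proves admissibility.

For the converse, we first derive a balance equation for the weights. Apply (19) to the process after the first arrival. This gives measures $\nu_k$, independent of $\lambda$, with

$$\Pr\{K_0=k,\ \sigma\in du\}=\lambda^{k-1}e^{-\lambda u}\,\nu_k(du).\tag{20}$$

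Let $\mu_k(t)=\nu_k([0,t])$. Then $\Pr\{K_0=k\}=\lambda^k\hat\mu_k(\lambda)$. The argument of Lemma 1 gives $\Pr\{K_0>k\}=\lambda^k\hat s_k(\lambda)$ for $k\ge1$. Insert these expressions in

$$\Pr\{K_0=k\}=\Pr\{K_0>k-1\}-\Pr\{K_0>k\}.$$

Uniqueness of Laplace transforms and (15) yield

$$S_k'=S_{k-1}-\mu_k\qquad\text{for a.e. }t>T_s,\quad k\ge1.\tag{21}$$

Now suppose that $K_0$ takes the values $m$ and $n$ with positive probability, where $\ell=n-m\ge2$. The functions $\mu_k$ and $S_k$ are nondecreasing on $(T_s,\infty)$. There is thus a time $t_1>T_s$ after which $\mu_m$, $\mu_n$ and $S_1,\dots,S_{n-1}$ are all bounded below by a positive constant.

Choose a smooth nondecreasing function $g$ that is zero on $[0,t_1]$ and is a positive constant on $[t_1+1,\infty)$. Define $\tilde S_k=S_k+\delta S_k$ by

$$\delta S_k=g^{(n-1-k)}\quad(m\le k\le n-2),\qquad\delta S_{n-1}=-(\ell-1)g,$$

with $\delta S_k=0$ otherwise. The functions $\tilde\mu_k=\tilde S_{k-1}-\tilde S_k'$ differ from $\mu_k$ only through

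$$\delta\mu_m=-g^{(\ell)},\qquad\delta\mu_{n-1}=\ell g'\ge0,\qquad\delta\mu_n=-(\ell-1)g.$$

After multiplying $g$ by a small positive constant, we have on $[t_1,\infty)$ that $\tilde\mu_k\ge0$ for all $k$ and $\tilde S_k>0$ for $k<n$.

We realize these weights by a policy. Follow the original policy until $t_1$. Afterwards, when $k\ge1$ frames are waiting, start the Wakeup with hazard rate $h_k=\tilde\mu_k/\tilde S_k$. If $\tilde S_k(t)=0$, wake immediately, that is, take $h_k(t)=\infty$. This can happen only for $k\ge n$, and only on an initial interval.

Conditioning on the last arrival shows that the weights $y_k$ of this policy satisfy $y_0=1$ and, for $t\ge t_1$,

$$y_k(t)=S_k(t_1)\,e^{-\int_{t_1}^th_k}+\int_{t_1}^ty_{k-1}(u)\,e^{-\int_u^th_k}\,du.$$

The functions $\tilde S_k$ satisfy the same recursion. To see this, integrate $\tilde S_k'=\tilde S_{k-1}-h_k\tilde S_k$ from $t_1$. If $\tilde S_k$ vanishes initially, let the starting point decrease to its last zero instead. Induction on $k$ now gives $y_k=\tilde S_k$.

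Put $w=\lambda^n\hat g(\lambda)>0$. By (1), $\delta p_k=w$ for $m\le k\le n-2$ and $\delta p_{n-1}=-(\ell-1)w$. All other $p_k$ are unchanged, so the new policy stops almost surely and has $E[\tilde K^2]<\infty$. From (2),

$$\delta f=0,\qquad\delta q=-\tfrac12\ell(\ell-1)\,w<0$$

for every $\lambda>0$. By (5), the new policy has a strictly smaller $d$ at every rate. ∎
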